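# Minimal Variance of an SDE Actuated Through a Semilinear $n+m$ Hyperbolic PDE: A Sharp Small-Noise Threshold for the Failure of Linearization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a linear Stochastic Differential Equation (SDE) actuated through $n+m$ semilinear hyperbolic Partial Differential Equations (PDEs) with distinct constant velocities. The SDE is controllable, its input matrix has full column rank, and the source term is $C^3$ with bounded state derivatives. For a linear PDE, transport imposes a limit on the variance, which optimal control approaches as the control penalty $\rho$ vanishes. We determine when this limit survives a nonlinearity, for small noise amplitude $\varepsilon$ and over all adapted controls.

If $\varepsilon\ll\rho\ll1$, the optimal long-run quadratic cost, divided by $\varepsilon^2$, tends to the limit of the linearized system. If $\varepsilon^{4/3}\ll\rho\ll\varepsilon$, it tends to the limit of an explicit enlarged linear system, in which trains of short pulses act as in-domain actuators. The exponents $1$ and $4/3$ are sharp. Under a rank condition, met by generic and arbitrarily weak nonlinearities, the second limit is the variance obtained when every input of the SDE can be chosen freely after the *shortest* delay. For a fully actuated SDE with at least two inputs and a non-degenerate noise direction, this is strictly below the linear limit.

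## 1. Introduction

Hyperbolic PDEs coupled with finite-dimensional dynamics describe plants whose actuation travels through a medium, such as a heat exchanger, a tubular reactor or a transmission line [1]. Their deterministic control is well developed. Backstepping stabilizes linear interconnections [2], minimal control times are known for large classes of linear systems [3], and the method of characteristics gives controllers for nonlinear ones [4, 5].

When the finite-dimensional part is noisy, transport also limits performance, because a disturbance acts freely until the correction arrives. Velho, Auriol, Boussaada and Bonalli [6], extending the scalar study [7], derived a structural lower bound on the variance for $n+m$ linear equations and a given decoupling strategy. It involves all the transport delays. Under additional assumptions they approach it by sending the control penalty to zero, as in cheap control [8]. Later work treats linear parabolic actuators [9], and computes controllers for a nonlinear SDE driven by such an actuator [10]. To our knowledge, the minimal variance has not been determined for a nonlinear hyperbolic actuator with several input velocities.

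Linear transport models are usually linearizations, so we ask whether their variance limit is a limit of the plant itself. Small noise does not settle the question, since cheap controls can be much larger than the noise. We show that the answer depends on how the penalty $\rho$ compares with the noise amplitude $\varepsilon$. Under Assumptions 2.1 and 2.2 below, we prove three results.

- **The range of validity of linearization.** It gives the optimal cost to leading order for $\varepsilon\ll\rho\ll1$, and can be wrong by an arbitrarily large factor for $\rho\ll\varepsilon$.
- **The exact nonlinear limit.** For every admissible nonlinearity, we compute the optimal cost to leading order for $\varepsilon^{4/3}\ll\rho\ll\varepsilon$. The lower bound covers all adapted controls, and the matching controller keeps the whole state bounded in mean square. The exponent $4/3$ cannot be improved.
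- **The disappearance of the slow delays.** Under a generic rank condition, pulses in the fastest channel correct all $m$ inputs of the SDE with the shortest delay. For a fully actuated SDE, we give an explicit condition under which this strictly beats every controller of the linearized plant.

Several ingredients are classical. A nonlinear medium rectifies oscillations, as in the parametric array [11] and in nonlinear geometric optics [12, 13]. Nonlinear terms can restore controllability [14]. Thin pulses that obey an ODE along characteristics occur in the study of delta waves [15] and in variational maximum principles [16]. We also use Tartar's characteristic norms and transversality estimates [17], and the exchange of time and space from [4]. What is new is the identification of the effects available to a *causal* controller, and the proof that no adapted control does better in the stated regimes.

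Section 2 sets up the problem. Section 3 describes tracking and pulses within the PDE. Section 4 defines the variance limits and gives the lower bounds. Section 5 attains them and states the main result, Theorem 5.2. Section 6 establishes sharpness. The longer proofs are in the Appendix.

## 2. Problem Formulation

### 2.1. Notations

Let $N,n,m$ be positive integers. The process $W$ is a scalar Wiener process with respect to a filtration $(\mathcal F_t)$ satisfying the usual conditions. Canonical basis vectors are written $e_i$.

The penalty $\rho=\rho(\varepsilon)\ge0$ may depend on $\varepsilon$. We write $a\ll b$ if $a/b\to0$ as $\varepsilon\to0$, and $a=o_{\mathbb P}(b)$ if this convergence holds in probability. Constants $C$ never depend on $\varepsilon$ or $\rho$.

### 2.2. Equations

The PDE state is $w=(v,u)\in\mathbb R^m\times\mathbb R^n$, and the SDE state is $X\in\mathbb R^N$. For $t\ge0$ and $x\in[0,1]$,

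$$
\begin{cases}
dX=(AX+Bv(t,0))\,dt+\varepsilon\sigma\,dW_t,\\
w_t+\Lambda w_x=F(x,w),\\
u(t,0)=Qv(t,0)+MX(t),\\
v(t,1)=Ru(t,1)+V(t).
\end{cases}\tag{1}
$$

The matrices and the vector $\sigma$ are constant. The initial state is a given element of $\mathbb R^N\times L^2$. A control $V$ is admissible if it is progressively measurable and $\mathbb E\int_0^T|V|^2dt<\infty$ for all $T$.

We have $\Lambda=\mathrm{diag}(-\Lambda^-,\Lambda^+)$, where $\Lambda^-=\mathrm{diag}(\mu_j)$ and $\Lambda^+=\mathrm{diag}(\lambda_i)$ each have distinct positive entries. We order the delays $h_j=1/\mu_j$ so that
$$h_1<\dots<h_m .$$
Thus $v_1$ is the fastest channel. Put $d_j=-h_j$ for $j\le m$, $d_{m+i}=1/\lambda_i$ for $i\le n$, and $c=\max_i|d_i|$. The characteristics of $w_i$ are the lines $t=\tau+d_ix$, along which $dw_i/dx=d_iF_i$. We call $U=v(\cdot,1)$ the *input* and $y=v(\cdot,0)$ the *output* of the PDE.

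**Assumption 2.1.** The matrix $B$ has rank $m$, and $(A,B)$ is controllable.

**Assumption 2.2.** The function $F$ is $C^3$, $F(x,0)=0$, and the derivatives of $F$ in $w$ of orders $1,2,3$ are bounded.

Write $F=\Sigma(x)w+\mathcal N(x,w)$ with $\Sigma=D_wF(\cdot,0)$. The linear equations of [6] correspond to $\mathcal N=0$. Taylor's formula gives

$$|\mathcal N(x,a)-\mathcal N(x,a')|\le C(|a|+|a'|)\,|a-a'|,\tag{2}$$

$$\mathcal N(x,a)-\sum_i\mathcal N(x,a_ie_i)=\sum_{i<k}a_ia_k\,\Phi_{ik}(x,a).\tag{3}$$

Here $\Phi_{ik}(x,a)$ is the average of $\partial_{ik}F\big(x,\,s\sum_{l<k}a_le_l+s'a_ke_k\big)$ over $(s,s')\in[0,1]^2$. It is bounded, and differs from $\partial_{ik}F(x,0)$ by at most $C|a|$.

### 2.3. Objective

As in [6], we penalize the SDE state and the signal that enters the SDE. We use the long-run average

$$J(V)=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\big(|X|^2+\rho|y|^2\big)dt,\qquad J^*(\varepsilon,\rho)=\inf_VJ(V).\tag{4}$$

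This cost charges both the mean and the variance of $X$. A positive definite weight on $X$ can be absorbed by a change of coordinates. Our goal is to find the limit of $\varepsilon^{-2}J^*$ as $\varepsilon$ and $\rho$ tend to zero.

## 3. Tracking and Pulses Within the PDE

Along with (1), we use its noise-free linearization with a source $g$:

$$
\begin{cases}
\dot Z=AZ+Bz^v(t,0),\qquad z_t+\Lambda z_x=\Sigma(x)z+g,\\
z^u(t,0)=Qz^v(t,0)+MZ,\qquad z^v(t,1)=U.
\end{cases}\tag{5}
$$

We write $Z=\mathcal S(U,g)$ for its response from rest.

### 3.1. Well-Posedness

For a function $w$ on a region of the strip $0\le x\le1$, let $w_i^*(\tau)$ be the supremum of $|w_i|$ on the line $t=\tau+d_ix$. Set $\|w\|_p=\sum_i\|w_i^*\|_{L^p}$. This norm controls the $L^p$ norms of $w$ on the region and on each segment $t=\text{const}$ or $x=\text{const}$. For a state $\mathbf x=(X,w)$, set $|\mathbf x|_p=|X|+\|w\|_{L^p(0,1)}$.

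A change of variables gives the transversality estimate

$$\|\phi(t-d_ix)\,\tilde\phi(t-d_kx)\|_{L^p(dt\,dx)}\le C\|\phi\|_{L^p}\|\tilde\phi\|_{L^p},\qquad i\ne k.\tag{6}$$

Solutions are defined pathwise, by integrating the SDE in time and each PDE along its characteristics. We allow an *additive term* $\eta(t)$ in the integral equation of $X$, and an additive term $f_i(t,x)$ in that of $w_i$. System (1) has $\eta=\varepsilon\sigma W$ and $f=0$. A source $g$ contributes a term with $\|f\|_p\le C\|g\|_{L^p}$.

**Lemma 3.1.** *Let $1\le p\le\infty$. The following holds for (1) and for (5).*

*(a) On $[0,T]$ there is a unique solution, whether $V$ or $U$ is prescribed. Any two solutions satisfy*
$$\sup|X-X'|+\|w-w'\|_p\le C_T\big(|\mathbf x_0-\mathbf x_0'|_p+\|U-U'\|_{L^p}+\|f-f'\|_p+\sup|\eta-\eta'|\big),\tag{7}$$
*and likewise with $V$ in place of $U$. The solution in $\{t<s+(1-x)h_1\}$ depends only on the data in that region.*

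*(b) The trace $w(\cdot,0)$ on $[t_1,t_2]$ and the profile $u(t_1,\cdot)$ determine a unique solution of the PDE in $\{t_1\le t\le t_2-h_mx\}$. The dependence is Lipschitz from $L^p$ to $\|\cdot\|_p$. At times $t\ge t_1+c$, this solution depends only on the trace and the source during $[t-c,t+c]$.*

*Proof.* If $F=0$, the system is solved explicitly in time steps shorter than $\min|d_i|$, and (a) is immediate. On a strip of duration $t_0$, the map that integrates $F_i(x,w)$ along characteristics has Lipschitz constant $O(t_0)$ for $\|\cdot\|_p$, by Hölder's inequality. Picard iteration on successive strips gives (a), including the domain of dependence. The same iteration with $x$ as the evolution variable gives (b). ∎

The relation $U=Ru(\cdot,1)+V$ is therefore a bijection between admissible controls $V$ and admissible inputs $U$. From now on we work with $U$.

### 3.2. Tracking After the Longest Delay

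**Lemma 3.2.** *Consider (1) without noise, or (5) with $g=0$, started from $\mathbf x$.*

*(a) Any $y\in L^p_{\rm loc}$ that agrees on $[0,h_m]$ with the output for $U=0$ is the output of some $U\in L^p_{\rm loc}$.*

*(b) Let $T_0=h_m+1+c$. There is a* reset input *$U_{\mathbf x}$, supported in $[0,T_0]$, that brings the state to zero at time $T_0$. The map $\mathbf x\mapsto U_{\mathbf x}$ vanishes at $0$ and is Lipschitz from $|\cdot|_p$ to $L^p$ for every $p$.*

*Proof.* Compute $X$ from $y$. Apply Lemma 3.1(b) to the trace $(y,Qy+MX)$ and the initial profile of $u$. In the triangle $0\le t\le h_m(1-x)$, the result coincides with the solution for $U=0$, by uniqueness. It therefore has the right initial state, and $U=v(\cdot,1)$ proves (a).

For (b), let $y$ on $[h_m,h_m+1]$ be the minimal-energy control that steers $X(h_m)$ to zero, and let $y=0$ afterwards. The trace vanishes after $h_m+1$, so $w$ vanishes after $T_0$. Every step is Lipschitz. ∎

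### 3.3. Trains of Pulses

A thin pulse crosses the other characteristic families in a very short time, so to leading order it interacts only with itself. For $\xi\in\mathbb R^m$, define its profile by the scalar ODEs

$$\partial_x\pi_i=d_iF_i(x,\pi_ie_i),\qquad \pi(0;\xi)=(\xi,Q\xi).\tag{8}$$

These describe $m$ pulses that reach $x=0$ together with amplitude $\xi$, and their $n$ reflections. For $j\le m$, the value $\pi_j(1;\xi)$ depends only on $\xi_j$, through a bi-Lipschitz bijection $\Pi_j$ of $\mathbb R$. By Assumption 2.2, for all $\xi$,
$$|\pi_i(x;\xi)|\le C|\xi|,\qquad |\pi_i(x;\xi)-\varpi_i(x)\xi|\le C|\xi|^2,$$
where $\varpi_i=D_\xi\pi_i(\cdot\,;0)$ is $C^1$.

To a train of such pulses with density $a(\tau)$, we associate an input and a source:

$$U^{\xi,a}_j(t)=a(t+h_j)\,\pi_j(1;\xi),\qquad g^{\xi,a}(t,x)=\sum_ia(t-d_ix)\,\mathcal N\big(x,\pi_i(x;\xi)e_i\big).\tag{9}$$

**Lemma 3.3.** *Let $a$ be bounded and supported in a given bounded interval. Let $(Z,z)$ be the response of (5) from rest to $(U^{\xi,a},g^{\xi,a})$, and put $r_i=z_i-a(t-d_ix)\pi_i(x;\xi)$. Then $(Z,r)$ solves (5) with zero input, the extra drift $a(t)B\xi$, and the source*
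$$S_k(t,x)=\sum_{i\ne k}a(t-d_ix)\,F_k\big(x,\pi_i(x;\xi)e_i\big).\tag{10}$$
*On bounded time intervals, $\sup|Z|+\|r\|_\infty\le C\sup_\tau\big|\int_{-\infty}^\tau a\big|$.*

*Proof.* Substitute $z$ in (5), and use (8) and $F=\Sigma w+\mathcal N$. The term $i=k$ cancels, which gives (10). Each remaining term is transversal to the $k$-th characteristics, so its integral along them can be integrated by parts. Estimate (7) with $p=\infty$ concludes. ∎

## 4. Variance Limits of the SDE

### 4.1. Three Structural Limits

Let $(Z_0,z_0)$ be the solution of (5) with $U=0$, $g=0$ and initial state $(\sigma,0)$. It is the uncorrected response to a noise impulse at time $0$.

Suppose that pulses are already being sent when the impulse occurs. The controller can still change the components $\xi_1,\dots,\xi_j$ of any pulse due at $x=0$ after time $h_j$. Accordingly, let $\mathcal G$ be the linear span of the sources
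$$g^{\xi,a}-g^{\xi',a},\qquad 1\le j\le m,\quad a\in C_c^\infty(h_j,\infty),\quad \xi_k=\xi'_k\ \text{ for all }k>j .$$
We consider three spaces of corrections:

$$
\begin{aligned}
\mathcal R_{\rm lin}&=\{\mathcal S(U,0):\ U\in C_c^\infty(0,\infty)\},\\
\mathcal R_{\rm nl}&=\{\mathcal S(U,g):\ U\in C_c^\infty(0,\infty),\ g\in\mathcal G\},\\
\mathcal R_{\rm fast}&=\Big\{\textstyle\int_0^te^{A(t-s)}By(s)\,ds:\ y\in L^2_{\rm loc},\ y=0\text{ on }(0,h_1)\Big\}.
\end{aligned}
$$

Each defines a deterministic least-squares problem:

$$\mathcal V_\bullet=\lim_{L\to\infty}\ \inf_{Z\in\mathcal R_\bullet}\int_0^L|Z_0+Z|^2dt,\qquad\bullet\in\{\mathrm{lin},\mathrm{nl},\mathrm{fast}\}.\tag{11}$$

The infimum is nondecreasing in $L$, and it is bounded by Lemma 3.2(b). Sources in $\mathcal G$ vanish for $t<(1-x)h_1$. Hence $\mathcal R_{\rm lin}\subset\mathcal R_{\rm nl}\subset\mathcal R_{\rm fast}$, and
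$$\mathcal V_{\rm fast}\le\mathcal V_{\rm nl}\le\mathcal V_{\rm lin}<\infty .$$
The two outer values depend only on the linearization.

### 4.2. Comparison of the Limits

Set $\gamma_1(\theta)=\theta$ and, for $2\le j\le m$,

$$\gamma_j(\theta)=\frac{F_j(0,\theta e_1)}{h_j-h_1}+\sum_{i=1}^n\frac{F_j(0,\theta Q_{i1}e_{m+i})}{h_j+1/\lambda_i}.\tag{12}$$

The function $\gamma_j$ measures the first effect of a fast pulse, and of its reflections, on the $j$-th output. We say that the *rank condition* holds if $\gamma_1,\dots,\gamma_m$ are linearly independent.

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold.*

*(a) If $\mathcal N(x,\theta e_i)=0$ for all $x,\theta,i$, then $\mathcal V_{\rm nl}=\mathcal V_{\rm lin}$.*

*(b) If the rank condition holds, then $\mathcal V_{\rm nl}=\mathcal V_{\rm fast}$.*

*(c) If $N=m$, then $\mathcal V_{\rm fast}=\int_0^{h_1}|Z_0|^2dt$. If in addition $Z_0(h_1)$ is not a multiple of $Be_1$, then $\mathcal V_{\rm fast}<\mathcal V_{\rm lin}$.*

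*Proof.* In case (a), $\mathcal G=\{0\}$. Parts (b) and (c) are proved in Appendix 8.2. ∎

**Remark 4.2.** For smooth $F$, the rank condition holds if $\det\big(\gamma_j^{(l)}(0)\big)_{2\le j,l\le m}\ne0$. This determinant is a polynomial in the Taylor coefficients of $F(0,\cdot)$ of orders $2$ to $m$. It is nonzero when $F_j=v_1^j$ near the origin. It is therefore nonzero on an open dense set of coefficients, whatever the linearization. The rank condition is also unchanged when $\mathcal N$ is multiplied by a nonzero constant, however small.

### 4.3. Lower Bounds for All Adapted Controls

**Theorem 4.3.** *Under Assumptions 2.1 and 2.2, the quantity $\liminf_{\varepsilon\to0}\varepsilon^{-2}J^*(\varepsilon,\rho)$ is at least*

*(a) $\mathcal V_{\rm lin}$, if $\rho\gg\varepsilon$;*

*(b) $\mathcal V_{\rm nl}$, if $\rho\gg\varepsilon^{4/3}$;*

*(c) $\mathcal V_{\rm fast}$, if $\rho\gg\varepsilon^2$, and for arbitrary $\rho\ge0$ if $M=0$.*

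*Proof.* See Appendix 8.3. The main case is (b). There the nonlinear source may be much larger than the noise. However, a small cost forces a primitive of $y$ to be small, and this makes the interactions between different families negligible. What remains is the self-interaction (8). ∎

## 5. Optimal Control of the SDE

### 5.1. A Pulse-Modulated Controller

**Theorem 5.1.** *Under Assumptions 2.1 and 2.2, the quantity $\limsup_{\varepsilon\to0}\varepsilon^{-2}J^*(\varepsilon,\rho)$ is at most $\mathcal V_{\rm lin}$ if $\rho\ll1$, and at most $\mathcal V_{\rm nl}$ if $\rho\ll\varepsilon$. These values are achieved, within any given tolerance, by controllers satisfying*
$$\sup_{t\ge T_0}\mathbb E\big(|X(t)|^2+\|w(t)\|_{L^2}^2\big)\le C\varepsilon .$$

*Proof.* See Appendix 8.4. The controller sends pulses of fixed amplitude during a fraction $O(\varepsilon)$ of the time, and modulates their widths according to the past noise. Ordinary inputs cancel their mean effect. The pulses cost $O(\rho\varepsilon)$, which is negligible against $\varepsilon^2$ when $\rho\ll\varepsilon$. ∎

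The noise $\varepsilon\sigma W$ can be reconstructed from $X$ and $y$, so this controller is a causal function of the measured state. Under the rank condition, only the fastest channel needs to be pulsed. Under the determinant condition of Remark 4.2, the pulse amplitudes can be taken arbitrarily small.

### 5.2. The Minimal Variance

**Theorem 5.2 (Main result).** *Let Assumptions 2.1 and 2.2 hold. Then*

$$
\lim_{\varepsilon\to0}\frac{J^*(\varepsilon,\rho)}{\varepsilon^2}=
\begin{cases}
\mathcal V_{\rm lin}&\text{if }\ \varepsilon\ll\rho\ll1,\\
\mathcal V_{\rm nl}&\text{if }\ \varepsilon^{4/3}\ll\rho\ll\varepsilon.
\end{cases}
$$

*Under the rank condition, the limit is $\mathcal V_{\rm fast}$ throughout $\varepsilon^2\ll\rho\ll\varepsilon$, and throughout $0\le\rho\ll\varepsilon$ when $M=0$. If moreover $N=m$ and $Z_0(h_1)\notin\mathbb RBe_1$, this limit is*
$$\int_0^{h_1}|Z_0|^2dt<\mathcal V_{\rm lin}.$$

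*Proof.* Combine Theorems 4.1, 4.3 and 5.1. ∎

In the last case, the small-noise limit and the cheap-control limit do not commute. Linearizing first gives a variance limit that the nonlinear plant can beat.

## 6. Academic Examples

In both examples, $N=m$, $n=1$, $A=0$, $B=I$, $Q=0$, $M=0$ and $\sigma=e_m$. Only $F_m$ is nonzero, and $\Sigma=0$. The linearization consists of decoupled delays, so $\mathcal V_{\rm lin}=h_m$ and $\mathcal V_{\rm fast}=h_1$.

First take $m=2$ and $F_2=\kappa(1-\cos v_1)$ with any $\kappa\ne0$. The rank condition holds, so
$$J^*\sim\varepsilon^2h_2\quad\text{if }\varepsilon\ll\rho\ll1,\qquad\qquad J^*\sim\varepsilon^2h_1\quad\text{if }0\le\rho\ll\varepsilon .$$
The threshold $\rho\asymp\varepsilon$ is therefore sharp, and the ratio $h_2/h_1$ can be arbitrarily large.

The second example shows that the exponent $4/3$ is sharp. Below it, three-wave resonances become affordable.

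**Proposition 6.1.** *Take $m=4$ and $F_4=\sin v_1\sin v_2\sin v_3$. Then $J^*\sim\varepsilon^2h_4$ if $\varepsilon^{4/3}\ll\rho\ll1$, whereas $J^*\sim\varepsilon^2h_1$ if $0\le\rho\ll\varepsilon^{4/3}$.*

*Proof.* See Appendix 8.5. ∎

## 7. Conclusion

For the semilinear actuators considered here, the variance limit of the linearization is the true small-noise limit when $\varepsilon\ll\rho\ll1$. For $\varepsilon^{4/3}\ll\rho\ll\varepsilon$, it is replaced by the limit of an enlarged linear system. Generically, that system corrects every input of the SDE with the shortest delay.

We have not computed the limit at the critical scale $\rho\asymp\varepsilon$, nor in general for $\rho=O(\varepsilon^{4/3})$ when the rank condition fails. The controllers use arbitrarily short pulses, and we make no claim of delay robustness. Limited bandwidth and state-dependent velocities remain to be studied.

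## 8. Appendix

### 8.1. The Adjoint System

For $\zeta\in L^2(0,L;\mathbb R^N)$, let $(q,\psi)$ vanish at $t=L$ and solve

$$
\begin{cases}
-\dot q=A^Tq+M^T\Lambda^+\psi^u(t,0)+\zeta,\qquad \psi_t+\Lambda\psi_x=-\Sigma^T\psi,\\
\Lambda^-\psi^v(t,0)=Q^T\Lambda^+\psi^u(t,0)+B^Tq,\qquad\psi^u(t,1)=0.
\end{cases}\tag{13}
$$

After time reversal, this system is covered by Lemma 3.1, and $q\in H^1$. By time invariance, $\psi_t$ is the $L^2$ solution of the PDE part driven by $B^T\dot q$. Thus $\psi_t\in C([0,1];L^2(0,L))$. It follows that $\psi$ is continuous and belongs to $H^1((0,L)\times(0,1))$.

Integration by parts gives, for every solution of (5) with additional noise $\varepsilon\sigma\,dW$,

$$
\begin{aligned}
\int_0^L\zeta^TZ\,dt={}&q(0)^TZ(0)+\int_0^1\psi(0,x)^Tz(0,x)\,dx+\varepsilon\int_0^Lq^T\sigma\,dW\\
&+\int_0^L\psi^v(t,1)^T\Lambda^-U\,dt+\int_0^L\!\!\int_0^1\psi^Tg\,dx\,dt .
\end{aligned}\tag{14}
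$$

This identity applies to (1) with $g=\mathcal N(x,w)$. It shows that $\langle\zeta,Z_0\rangle=q(0)^T\sigma$. It also shows that $\zeta\perp\mathcal R_{\rm lin}$ if and only if $\psi^v(\cdot,1)=0$ on $(0,L)$.

### 8.2. Proof of Theorem 4.1

**Part (b).** Take $\xi=\theta e_1$ and $a\in C_c^\infty(h_1,\infty)$. The response to $(U^{\xi,a},g^{\xi,a})$ belongs to $\mathcal R_{\rm nl}$, with $j=1$ and $\xi'=0$. By Lemma 3.3, its output is $\theta ae_1+r^v(\cdot,0)$. Only the indices $i=1$ and $i>m$ contribute to (10).

The integral of $S_k$ along the $k$-th characteristics is the time convolution of $a$ with
$$\varphi_k(t,x)=\sum_{i\ne k}\frac{|d_k|}{|d_i-d_k|}\,F_k\big(x_i,\pi_i(x_i;\xi)e_i\big),\qquad x_i=\frac{t-d_kx}{d_i-d_k}.$$
A term is included only if $x_i\in[x,1]$ when $k\le m$, and only if $x_i\in[0,x]$ when $k>m$. For each contributing term,
$$t+h_1x=(d_k+h_1)(x-x_i)+(d_i+h_1)x_i\ge0 .$$
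So $\varphi$ is bounded and supported in $\{t\ge-h_1x\}$.

Let $\hat r$ be the PDE state of (5) driven from rest by the additive terms $f=\varphi$ and $\eta=B\xi\,\mathbf 1_{t\ge0}$. By Lemma 3.1, it is locally bounded and supported in the same region. By uniqueness, $r=\hat r*a$.

For $2\le j\le m$, the $j$-th characteristic ending at $(t,0)$ meets this region in a segment of length $O(t)$. Hence
$$\hat r_j(t,0)=\varphi_j(t,0)+O(t)=h_j\gamma_j(\theta)+O(t)\qquad\text{as }t\downarrow0 .$$

Fix $L>h_1$, and choose $\theta_1,\dots,\theta_m$ such that the matrix $(\gamma_j(\theta_l))$ is invertible. Let $H$ be the matrix of measures whose $l$-th column is $\theta_le_1\delta_0+\hat r^v(\cdot,0)\mathbf 1_{[0,L]}$, computed with $\theta=\theta_l$. Superposing $m$ trains with densities $a=(a_1,\dots,a_m)$ gives the output $H*a$ on $(0,L)$. The Laplace transform of $H$ satisfies
$$s^{m-1}\det\widehat H(s)\longrightarrow h_2\cdots h_m\det(\gamma_j(\theta_l))\ne0\qquad\text{as }s\to+\infty .$$
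Thus $\det\widehat H$ does not decay exponentially, and the convolution determinant $\mathsf D$ of $H$ has $0$ in its support.

Titchmarsh's theorem [18] states that $\inf\operatorname{supp}(f_1*f_2)=\inf\operatorname{supp}f_1+\inf\operatorname{supp}f_2$ for nonzero compactly supported distributions. Convolution with $\mathsf D$ is therefore injective on $L^2(h_1,L)$. So is its adjoint, by time reversal, and hence its range is dense.

For $\phi\in C_c^\infty((h_1,L);\mathbb R^m)$, the densities $a=\operatorname{adj}(H)*\phi$ lie in $C_c^\infty(h_1,\infty)$ and produce the output $\mathsf D*\phi$ on $(0,L)$. These outputs are dense in $L^2(h_1,L;\mathbb R^m)$. Thus $\mathcal R_{\rm nl}$ and $\mathcal R_{\rm fast}$ have the same closure in $L^2(0,L)$, which proves (b).

**Part (c).** Now $B$ is invertible. So $\mathcal R_{\rm fast}$ consists of all $H^1_{\rm loc}$ functions vanishing on $[0,h_1]$, which gives the formula for $\mathcal V_{\rm fast}$.

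Choose $j\ge2$ with $(B^{-1}Z_0(h_1))_j\ne0$. Let $\phi\in C_c^\infty(-\infty,0)$ satisfy $0\le\phi\le1$ and $\phi(h_1-h_j)=1$. Solve the PDE in (13) for $t\in\mathbb R$, with $x$ decreasing from $1$ and $\psi(t,1)=\phi(t)e_j$. The solution is smooth in $t$ and vanishes for $t\ge h_m$. Uniformly in $(t,x)$,
$$\psi(t,x)=E_j(x)\,\phi\big(t-h_j(1-x)\big)\,e_j+O(\|\phi\|_{L^1}),$$
where $E_j>0$ is the exponential factor generated by $\Sigma_{jj}$. Indeed, the remainder is driven by sources that are integrated transversally, as in Lemma 3.3.

Take $L>h_m$. Define $q$ by the boundary condition of (13) at $x=0$, and then $\zeta$ by the ODE. Then (13) holds on $[0,L]$, with $\psi^v(\cdot,1)=0$ there. Elements of $\mathcal R_{\rm lin}$ vanish before $h_1$, so $\zeta\mathbf 1_{(h_1,L)}\perp\mathcal R_{\rm lin}$. Identity (14) on $[h_1,L]$ gives
$$
\begin{aligned}
\int_{h_1}^L\zeta^TZ_0\,dt&=q(h_1)^TZ_0(h_1)+\int_0^1\psi(h_1,x)^Tz_0(h_1,x)\,dx\\
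&=\mu_jE_j(0)\,(B^{-1}Z_0(h_1))_j+O(\|\phi\|_{L^1}).
\end{aligned}
$$
This is nonzero when the support of $\phi$ is short. So $Z_0$ is at positive distance from $\mathcal R_{\rm lin}$ in $L^2(h_1,L)$, and $\mathcal V_{\rm lin}>\mathcal V_{\rm fast}$. ∎

### 8.3. Proof of Theorem 4.3

Consider a sequence $\varepsilon\to0$ and controls with $\varepsilon^{-2}J\to\bar J<\infty$. Fix $L>0$ and $T>L+2c$. Constants may depend on both.

Let $\mathcal R_\bullet$ be the space corresponding to the case considered, and let $\zeta$ be the projection of $Z_0$ on its orthogonal complement in $L^2(0,L)$. Then $\psi^v(\cdot,1)=0$, and $q(0)^T\sigma=\|\zeta\|^2$ equals the infimum in (11).

**Step 1: choice of a window.** Cut the time axis into intervals of length $T+2c$. On one of them the average cost is at most $J+\varepsilon^3$. Shift time so that this interval is $I=[-c,T+c]$, and put
$$\delta=\|y\|_{L^2(I)},\qquad\omega=\|X\|_{L^2(I)}+\varepsilon\sup_I|W_t-W_{-c}|,\qquad\hat\omega=\omega+\delta^2 .$$
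Then $\mathbb E\omega^2\le C\varepsilon^2$ and $\rho\,\mathbb E\delta^2\le C\varepsilon^2$. With $B^+$ a left inverse of $B$, the function
$$Y(t)=B^+\Big(X(t)-\int_{-c}^tAX\,ds-\varepsilon\sigma(W_t-W_{-c})\Big)$$
satisfies $Y'=y$ and $\|Y\|_{L^2(I)}\le C\omega$.

We claim that, for each fixed $s\in[2c,T-L]$,

$$\int_0^L\!\!\int_0^1\psi(t,x)^T\mathcal N\big(x,w(s+t,x)\big)\,dx\,dt=\Upsilon+o_{\mathbb P}(\varepsilon),\quad\text{with }\Upsilon\ \mathcal F_s\text{-measurable}.\tag{15}$$

**Step 2: comparison with self-interacting waves.** Write $y^{[i]}=y(t-d_ix)$ and $Y^{[i]}=Y(t-d_ix)$. On the trapezoid $-c(1-x)\le t\le T+c(1-x)$, set $P_i=\pi_i(x;y^{[i]})$ and $r=w-P$. We show that

$$\sup_x\|r(\cdot,x)\|_{L^2}\le C\hat\omega .\tag{16}$$

We have $r(t,0)=(0,MX(t))$. Along the $k$-th characteristics,
$$\frac1{d_k}\frac{dr_k}{dx}=\big[F_k(w)-F_k(P)\big]+\Big[F_k(P)-\sum_iF_k(P_ie_i)\Big]+\sum_{i\ne k}F_k(P_ie_i).$$
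The first bracket is bounded by $C|r|$. By (3) and (6), the second has $L^2$ norm at most $C\delta^2$.

In the last sum, $F_k(P_ie_i)=\Sigma_{ki}\varpi_iy^{[i]}+O(|y^{[i]}|^2)$. Integrate it along the characteristic from $0$ to $x$, by parts for the linear term. Since $i\ne k$, the result is at most
$$C\big(|Y^{[i]}|+|Y^{[k]}|+\|Y\|_{L^1(I)}+\delta^2\big),$$
whose $L^2$ norm in $t$ is at most $C\hat\omega$. Gronwall's inequality in $x$ gives (16). In particular, $\|w\|_{L^2}\le C(\delta+\hat\omega)$ on $[0,T]\times[0,1]$.

**Step 3: proof of (15) in cases (a) and (c).** In case (a), $\delta=o_{\mathbb P}(\varepsilon^{1/2})$. By (2), the left side of (15) is bounded by $C(\delta+\hat\omega)^2=o_{\mathbb P}(\varepsilon)$.

In case (c), every source supported in $\{t>(1-x)h_1\}$ has its response in $\mathcal R_{\rm fast}$. By (14), $\psi$ vanishes there. Let $\tilde w$ be the solution that starts from the actual state at time $s$, with no noise and $U=0$. It is $\mathcal F_s$-measurable.

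In the triangle $s\le t<s+(1-x)h_1$, Lemma 3.1(a) gives $|w-\tilde w|\le C\omega$, and $w=\tilde w$ if $M=0$. Replacing $w$ by $\tilde w$ in (15) thus causes no error if $M=0$. Otherwise the error is at most $C(\delta+\hat\omega)\omega$, which is $o_{\mathbb P}(\varepsilon)$ when $\rho\gg\varepsilon^2$.

**Step 4: proof of (15) in case (b).** Here $\delta=o_{\mathbb P}(\varepsilon^{1/3})$, so $(\delta+\hat\omega)\hat\omega=o_{\mathbb P}(\varepsilon)$. We show that every error is bounded by a constant times this quantity.

For $i\ne k$ and any $l$, Cauchy–Schwarz and (6) give $\iint|y^{[i]}||y^{[k]}||y^{[l]}|\le C\delta^3$. Together with (2), (3) and (16), this yields
$$\mathcal N(x,w)=\sum_i\mathcal N(x,P_ie_i)+\sum_{i<k}\partial_{ik}F(x,0)\,(\varpi_iy^{[i]})(\varpi_ky^{[k]})+\mathcal E,$$
with $\|\mathcal E\|_{L^1}\le C(\delta+\hat\omega)\hat\omega$.

The bilinear sum contributes to (15) finitely many integrals $\iint\phi\,y_a^{[i]}y_b^{[k]}$ over $[s,s+L]\times[0,1]$. Here $i\ne k$, and $\phi$ is deterministic, continuous and in $H^1$. Integrate by parts using
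$$(d_k-d_i)\,y_a^{[i]}y_b^{[k]}=(\partial_x+d_k\partial_t)\big(Y_a^{[i]}y_b^{[k]}\big).$$
The interior term is at most $C\|\nabla\phi\|_{L^2}\,\omega\delta$, by (6). The term on each side of the rectangle is at most $C\|\phi\|_{L^\infty}\,\omega\delta$, by Cauchy–Schwarz. So the bilinear sum is negligible.

Extend $\psi$ by zero outside $0\le t\le L$. The first sum contributes $\int_{-c}^{L+c}\Psi(\tau,y(s+\tau))\,d\tau$, where
$$\Psi(\tau,\xi)=\sum_i\int_0^1\psi(\tau+d_ix,x)^T\,\mathcal N\big(x,\pi_i(x;\xi)e_i\big)\,dx .$$
The function $\Psi$ is continuous, and satisfies an estimate of the form (2) in $\xi$. Moreover $\iint\psi^Tg^{\xi,a}=\int a(\tau)\Psi(\tau,\xi)\,d\tau$.

Since $\zeta\perp\mathcal R_{\rm nl}$, identity (14) shows that $\Psi(\tau,\xi)$ does not depend on $\xi_1,\dots,\xi_j$ when $\tau>h_j$. In other words, it depends only on the components $\xi_k$ with $h_k\ge\tau$.

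Replace each such component $y_k(s+\tau)$ by $\Pi_k^{-1}\big(U_k(s+\tau-h_k)\big)$. The two differ by at most $C|r_k(s+\tau-h_k,1)|$, and $s+\tau-h_k\in[0,s]$. By (16), the integral changes by at most $C(\delta+\hat\omega)\hat\omega$. The new integral involves only inputs up to time $s$, which proves (15).

**Step 5: conclusion.** Define $\Gamma_\varepsilon\in L^2((0,T)^2;\mathbb R^N)$ by
$$\mathbb E\Big[\varepsilon^{-1}X(t)\int_0^T\phi\,dW\Big]=\int_0^T\Gamma_\varepsilon(t,s')\,\phi(s')\,ds'\qquad\text{for all }\phi\in L^2(0,T).$$
Bessel's inequality gives $\|\Gamma_\varepsilon\|^2\le(T+2c)(\bar J+o(1))$. Let $\Gamma$ be a weak limit along a subsequence.

Fix $s\in[2c,T-L]$, and set
$$\mathcal A_\varepsilon=\varepsilon^{-1}\int_0^L\zeta(t)^TX(s+t)\,dt-\int_s^{s+L}q(t-s)^T\sigma\,dW_t .$$
These variables are bounded in $L^2(\mathbb P)$. By (14) and (15), there are $\mathcal F_s$-measurable variables $\mathcal B_\varepsilon$ with $\mathcal A_\varepsilon-\mathcal B_\varepsilon\to0$ in probability.

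Let $G=\int_s^{s+L}\phi\,dW$ with $\phi\in L^2$, and let $[\cdot]_b$ denote truncation to $[-b,b]$. Since $G$ is centered and independent of $\mathcal F_s$, we have $\mathbb E([\mathcal B_\varepsilon]_bG)=0$. Hence $\mathbb E([\mathcal A_\varepsilon]_bG)\to0$. Also
$$\big|\mathbb E\big((\mathcal A_\varepsilon-[\mathcal A_\varepsilon]_b)G\big)\big|\le\|\mathcal A_\varepsilon\|_{L^2}\|G\|_{L^4}\,\mathbb P(|\mathcal A_\varepsilon|>b)^{1/4}\le Cb^{-1/2}.$$
It follows that $\mathbb E(\mathcal A_\varepsilon G)\to0$. As $\phi$ is arbitrary,
$$\int_0^L\zeta(t)^T\Gamma(s+t,s')\,dt=q(s'-s)^T\sigma\qquad\text{for a.e. }s'\in(s,s+L).$$

Apply this to all rational $s$, and let $s\uparrow s'$. Translations are continuous in $L^2$, so for a.e. $s'\in(2c,T-L)$,
$$\int_0^L\zeta(t)^T\Gamma(s'+t,s')\,dt=q(0)^T\sigma=\|\zeta\|^2 .$$
Therefore $\|\Gamma(\cdot,s')\|_{L^2}\ge\|\zeta\|$, and $(T+2c)\bar J\ge(T-L-2c)\|\zeta\|^2$. Letting $T\to\infty$ and then $L\to\infty$ gives $\bar J\ge\mathcal V_\bullet$. ∎

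### 8.4. Proof of Theorem 5.1

Fix a tolerance $\nu\in(0,1)$, and write $\mathcal V=\mathcal V_{\rm nl}$. The proof for $\mathcal V_{\rm lin}$ is the same with $g=0$ and no pulses.

**Step 1: a response of finite duration.** For $L>2h_m$, choose $U$ and $g\in\mathcal G$ such that $Z=Z_0+\mathcal S(U,g)$ satisfies $\int_0^L|Z|^2\le\mathcal V+\nu/2$. There is $t_*\in[L/2,L]$ with $|Z(t_*)|^2\le C/L$.

By Lemma 3.2(a) and linearity, we can change the input so that the output is unchanged up to $t_*$ and arbitrary afterwards. Use it to steer $Z$ to zero at time $t_*+1$, and then set it to zero. Since $g$ has compact support, Lemma 3.1(b) shows that the PDE state $z$ and the input vanish for large $t$. For large $L$, we obtain a bounded, compactly supported solution $(Z,z,U)$ starting from $(\sigma,0)$, with
$$\int_0^\infty|Z|^2dt\le\mathcal V+\nu .$$

Write
$$g=\sum_{l=1}^K\big(g^{\xi^l,\alpha_l}-g^{\xi^{K+l},\alpha_l}\big),\qquad U=U^\circ+\sum_{l=1}^K\big(U^{\xi^l,\alpha_l}-U^{\xi^{K+l},\alpha_l}\big).$$
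Here $\alpha_l\in C_c^\infty(h_{j_l},\infty)$, and $\xi^l$ and $\xi^{K+l}$ have the same components beyond $j_l$. Enlarge $L$ so that $Z,z,U^\circ$ and the $\alpha_l$ are supported in $[0,L]$. Let $(Z^\flat,z^\flat,U^\flat)$ be the reset trajectory of (5) from $(\sigma,0)$.

The controller alternates *reset phases* of length $T_0$ with *active phases* of length $T>4c+L+T_0$, starting with a reset. A reset phase applies the input of Lemma 3.2(b) for the noise-free nonlinear system. By (7), the state $\mathbf x$ at its end satisfies $|\mathbf x|_\infty\le C\varepsilon\operatorname{osc}W$, where the oscillation is taken over that phase.

We describe one active phase, shifted to $[0,T]$ and started from $\mathbf x$. Let $\Xi$ be $1$ plus the oscillation of $W$ over this phase and the two adjacent resets. Its law is the same in every cycle, and all its moments are finite.

**Step 2: a linear model.** Let $\mathbb 1$ be the indicator of $[2c,T-2c]$. The data $\sum_{l=1}^{2K}(U^{\xi^l,\mathbb 1},g^{\xi^l,\mathbb 1})$ are supported in $c\le t\le T-c$. By Lemma 3.2(a), adding a bounded deterministic input $U^\sharp$ makes their output in (5) vanish. This compensated bias leaves the SDE state at zero. By Lemma 3.1(b), its PDE state vanishes at time $T$.

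Put $I=[2c,T-2c-L]$ and $I'=[0,T]\setminus I$. For $b>0$ and $l\le K$, define
$$a_l(\tau)=\int_I\alpha_l(\tau-s)\,dW_s,\qquad\beta_l=b\mathbb 1+a_l,\qquad\beta_{K+l}=b\mathbb 1-a_l,$$
$$\bar U(t)=U^{\rm lin}_{\mathbf x/\varepsilon}(t)+bU^\sharp(t)+\int_IU^\circ(t-s)\,dW_s+\int_{I'}U^\flat(t-s)\,dW_s ,$$
where $U^{\rm lin}$ is the reset input for (5). The process $a_l$ is continuous and supported in $[2c,T-2c]$, and $a_l(\tau)$ is $\mathcal F_{\tau-h_{j_l}}$-measurable.

Let $(\bar X,\bar w)$ solve (5) from $\mathbf x/\varepsilon$, with noise $\sigma\,dW$, input $\bar U+\sum_{l\le2K}U^{\xi^l,\beta_l}$ and source $\sum_{l\le2K}g^{\xi^l,\beta_l}$. By linearity and the stochastic Fubini theorem, it is the sum of the reset trajectory of $\mathbf x/\varepsilon$, of $b$ times the compensated bias, and of
$$\int_I(Z,z)(t-s)\,dW_s+\int_{I'}(Z^\flat,z^\flat)(t-s)\,dW_s .$$
Itô's isometry gives

$$\mathbb E\int_0^T|\bar X|^2dt\le T(\mathcal V+\nu)+C_0,\qquad\mathbb E\,\big|(\bar X(T),\bar w(T))\big|_1^2\le C_0,\tag{17}$$

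with $C_0$ independent of $T$ and $b$.

Now truncate each $a_l$, and each component of the stochastic integrals in $\bar U$, at level $b$. The truncation errors tend to zero in $L^2(\mathbb P\otimes dt)$ as $b\to\infty$. By (7), we can fix $b=b(T)$ so that (17) holds with $C_0+1$ for the truncated model. We keep the same notation. Now $0\le\beta_l\le2b$ and $|\bar U|\le C\Xi$. Below, unnumbered constants may depend on $T$.

**Step 3: realization by pulses.** Assume $2Kb\varepsilon\le1$. Divide $[2c,T-2c]$ into cells of equal length $\ell\le\varepsilon$. In a cell starting at $\tau_0$, reserve $K$ disjoint deterministic intervals, or slots, of length $2b\varepsilon\ell$.

In slot $l$, let $\vartheta=\xi^l$ on an initial interval of length $\beta_l(\tau_0)\varepsilon\ell$, and $\vartheta=\xi^{K+l}$ on the rest. Let $\vartheta=0$ outside the slots. Thus $\vartheta=\sum_{l\le2K}\chi_l\xi^l$, where the $\chi_l$ are indicators of disjoint sets and $\|\chi_l\|_{L^1}\le C\varepsilon$. The random variable
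$$\Delta_\varepsilon=\max_l\sup_\tau\Big|\int_0^\tau(\varepsilon^{-1}\chi_l-\beta_l)\Big|$$
is bounded by a constant. It tends to zero almost surely, because the $a_l$ are continuous.

Apply to (1) the input
$$U_j(t)=\pi_j\big(1;\vartheta(t+h_j)\big)+\varepsilon\bar U_j(t).$$
This input is adapted. Indeed, in slot $l$ the components $\vartheta_j$ with $j>j_l$ are deterministic. Those with $j\le j_l$ are known at time $\tau_0-h_{j_l}$, which is no later than their launch.

Let $P_i=\pi_i(x;\vartheta(t-d_ix))$. The pair $(0,P)$ solves the nonlinear equations from rest, with input $U-\varepsilon\bar U$ and two additive terms. The first is $\eta=-B\int_0^t\vartheta$. The second, $f_k$, is the integral of $F_k(P_ke_k)-F_k(P)$ along the $k$-th characteristics. Its integrand is bounded by $C\sum_{i\ne k}|P_i|$, so both terms are uniformly $O(\varepsilon)$. By (7),

$$\sup|X|+\|w-P\|_\infty\le C\varepsilon\,\Xi .\tag{18}$$

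Since the $\chi_l$ have disjoint supports, $\sum_i\mathcal N(x,P_ie_i)=\sum_lg^{\xi^l,\chi_l}$. Then (2), (3), (6) and (18) give
$$\mathcal N(x,w)=\sum_lg^{\xi^l,\chi_l}+\mathcal E,\qquad\|\mathcal E\|_{L^1}\le C\varepsilon^2\Xi^2 .$$
Consequently, $\varepsilon^{-1}(X,w)-(\bar X,\bar w)$ is the response of (5) from rest to the source $\mathcal E/\varepsilon$ and to trains with densities $\varepsilon^{-1}\chi_l-\beta_l$. These trains have left the domain at time $T$. Lemma 3.3, and (7) with $p=1$, give

$$\sup|\varepsilon^{-1}X-\bar X|+\|\varepsilon^{-1}w(T)-\bar w(T)\|_{L^1}\le C(\Delta_\varepsilon+\varepsilon\Xi^2).\tag{19}$$

The right side tends to zero in $L^2(\mathbb P)$, uniformly over the cycles.

**Step 4: the cost.** During the next reset, Lemma 3.2(b) and (7) with $p=1$ give
$$\sup|X|\le C_1\big(|(X(T),w(T))|_1+\varepsilon\operatorname{osc}W\big),$$
where $C_1$ is independent of $T$ and the oscillation is taken over the reset. Since $P(T,\cdot)=0$, the case $p=\infty$ and (18) give $|X|+|w|\le C\varepsilon\Xi$ there.

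By (17)–(19), an active phase and the following reset together satisfy
$$\mathbb E\int|X|^2dt\le\varepsilon^2\big(T(\mathcal V+\nu)+C_2+o(1)\big),\qquad\mathbb E\int|y|^2dt\le C\varepsilon ,$$
with $C_2$ independent of $T$. Without pulses, the second bound improves to $C\varepsilon^2$.

In both regimes, the control penalty is therefore $o(\varepsilon^2)$, and $\limsup\varepsilon^{-2}J\le\mathcal V+\nu+C_2/T$. We conclude by taking $T$ large and $\nu$ small. The bound on the state follows from (18), the estimate during resets, and $\|P(t)\|_{L^2}^2\le C\varepsilon$. ∎

### 8.5. Proof of Proposition 6.1

Theorem 4.1(a) gives $\mathcal V_{\rm nl}=\mathcal V_{\rm lin}=h_4$, so the first claim follows from Theorems 4.3(b) and 5.1. The lower bound in the second claim is Theorem 4.3(c). For the upper bound we adapt Appendix 8.4.

**Steps 1 and 2.** Let $\phi:\mathbb R\to[0,1]$ be smooth, equal to $1$ before $h_1+\nu/2$ and to $0$ after $h_1+\nu$. Take
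$$\alpha=(1-h_1/h_4)\,\phi'',\qquad g=\alpha(t+h_1x)\,e_4,\qquad U^\circ(t)=\phi'(t+h_1)\,e_4 .$$
The fourth output of (5) is
$$\phi'(t-h_4+h_1)+h_4\int_0^1\alpha\big(t-(h_4-h_1)x\big)\,dx=\phi'(t).$$
So the response from $(e_4,0)$ is $Z=\phi e_4$. It has finite duration, and $\int_0^\infty|Z|^2\le h_1+\nu$.

Step 2 needs no bias. It gives (17) with $h_1$ in place of $\mathcal V$, for the model with input $\bar U$ and source $a(t+h_1x)e_4$, where $a(\tau)$ is the truncation of $\int_I\alpha(\tau-s)\,dW_s$. The state after each reset is a multiple of $(e_4,0)$, so $\bar U$ uses only the fourth channel.

**Steps 3 and 4.** Let $(k_1,k_2,k_3)=k\,(h_2-h_3,\ h_3-h_1,\ h_1-h_2)$ with $k>0$. Put $c_1=a$ and $c_2=c_3=2\cdot\mathbf 1_{[c,T-c]}$. For small $\varepsilon$, apply the adapted inputs $U_4=\varepsilon\bar U_4$ and
$$U_i(t)=\vartheta_i(t+h_i),\qquad\vartheta_i(\tau)=\arcsin\big(\varepsilon^{1/3}c_i(\tau)\cos k_i\tau\big),\qquad i\le3 .$$
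Then $v_i=\vartheta_i(t+h_ix)$ for $i\le3$. The three phases $k_i(t+h_ix)$ sum to zero, so
$$F_4=\varepsilon\,a(t+h_1x)\Big(1+\sum_{i=1}^3\cos\big(2k_i(t+h_ix)\big)\Big).$$

Let $k\to\infty$ with $\varepsilon$ fixed. The integrals of the oscillating terms along the fourth characteristics tend to zero. So do the primitives of the $\vartheta_i$, because $\arcsin$ is odd. Both convergences are uniform on each path and dominated by a constant.

We can therefore choose $k=k(\varepsilon)$ so that the left side of (19) tends to zero in $L^2(\mathbb P)$. At time $T$ the first three channels are empty, and $|X|+|v_4|\le C\varepsilon\Xi$. Step 4 now applies with $\mathbb E\int|y|^2dt\le C\varepsilon^{2/3}$ per cycle. The penalty is $o(\varepsilon^2)$ when $\rho\ll\varepsilon^{4/3}$, which completes the proof. ∎
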